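# Identification of structural autoregressions for multidimensional data when most series are never observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural autoregressions for matrix and tensor data are formulated for complete arrays, yet some series are never recorded and whole countries are left out. In an unrestricted Gaussian VAR, one omitted series destroys identification of the impulse responses. We ask how much of an $n_1\times\cdots\times n_N$ array must be observed when the coefficients have a Kronecker structure, and give three global answers for generic parameters. First, for every lag order, we characterize the observation patterns that identify the entire model. The smallest contain $\sum_k n_k-N+1$ of the $\prod_k n_k$ series. Second, with one lag, $\max_k n_k$ series identify the model up to the units of the missing series and the labels of modes of equal size. Third, with one lag and $q$ variables observed in $m$ countries, the responses among these countries are identified if and only if the system contains at most $mq(q+1)/2$ countries. No instruments, non-Gaussianity or restrictions on lagged feedback are used. A minimum-distance estimator of the identified responses is asymptotically normal.

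## 1 Introduction

Multidimensional data sets are rarely complete. A country panel lacks industrial production for one economy and a market interest rate for another. A trade network has no entries for domestic flows. A study of five economies omits their other trading partners. Building on Chen et al. (2021), van der Sluis (2026) shows that a Kronecker structure makes structural analysis of multidimensional data tractable. That analysis, like those of Moreira Lara et al. (2026) and Hecq et al. (2026), starts from an array in which every cell is observed. We ask which cells are needed.

A series that is never observed creates two difficulties. First, there are more shocks than series, so the vector of shocks cannot be recovered from the data. Second, the Kronecker structure is no longer visible. The observed series follow a VARMA process, and their autocovariances are infinite sums of submatrices of Kronecker products.

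We show that few series are nevertheless enough. Consider the opening example of van der Sluis (2026), with five countries, three sectors and four indicators. Ten suitably placed series identify the responses of all 60 series to all 60 shocks, for any lag order (Theorem 1). With one lag, five series identify them up to units of measurement and signs (Theorem 2). Entire countries can also be omitted, up to an exact threshold (Theorem 3).

The closest work on unobserved series that we know is Geiger et al. (2015). They consider a VAR(1) with at most as many hidden as observed series. They identify the observed block of the transition matrix under independent non-Gaussian errors, and up to finitely many values when the observed series do not affect the hidden ones. Salehkaleybar et al. (2017) study recovery of the latent graph. Anderson et al. (2016) prove generic identification from mixed-frequency data, where each series is seen at some dates, and Plagborg-Møller and Wolf (2022) use instruments to bound variance decompositions without invertibility. In exchange for the Kronecker structure, we allow Gaussian shocks, feedback in both directions and an arbitrarily large share of hidden series, and we recover the responses of the hidden series too.

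The rank conditions in Theorem 1 are known from the completion of rank-one tensors (Kahle et al., 2017; Singh et al., 2020; Cifuentes and Li, 2025, Proposition 1). Our contribution there is to prove that they govern the dynamic problem. Theorems 2 and 3 go beyond the static conditions. Reading roots and null vectors from a spectral density is standard realization theory (Lindquist and Picci, 2015). The proof of Theorem 2 differentiates along a hypothetical second solution, in the spirit of generic global rigidity (Connelly, 2005).

Section 2 sets up the problem. Section 3 gives the results on identification and estimation. Section 4 concludes, and the appendix contains the proofs.

**Notation.** Throughout, $N\ge2$, $n_k\ge2$ and $n=\prod_kn_k$. A *cell* is an element $\iota=(\iota_1,\dots,\iota_N)$ of $\mathcal I=\prod_k\{1,\dots,n_k\}$, and $e_\iota$ is its unit vector. A *Kronecker matrix* has the form $M=M^{(N)}\otimes\cdots\otimes M^{(1)}$ with $n_k\times n_k$ factors. A *product vector* is defined in the same way. We write $\mathbf 1$ for a vector of ones, $M'$ for the transpose without conjugation, and $M^{-\prime}=(M')^{-1}$. The field with two elements is $\mathbb F_2$.

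## 2 Methodology

The vectorized array is the stationary solution of
$$
y_t=\sum_{l=1}^pB_ly_{t-l}+C\varepsilon_t,\qquad \varepsilon_t\sim\text{i.i.d. }\mathcal N(0,I_n),\tag{2.1}
$$
where $B_1,\dots,B_p$ and $C$ are real Kronecker matrices and $C$ is invertible. This is the model of van der Sluis (2026) without intercept. Let $A(z)=I-\sum_lB_lz^l$, and assume that $\det A(z)\neq0$ for $|z|\le1$. The reduced form is $\theta=(B_1,\dots,B_p,\Sigma)$ with $\Sigma=CC'$, and $\Theta$ is the set of all such reduced forms. The sizes and the lag order are given.

The structural impulse response functions (IRFs) $\Psi_h$ are defined by $\sum_h\Psi_hz^h=A(z)^{-1}C$. For concreteness we use a recursive ordering in every mode, so that $C$ is the Cholesky factor of $\Sigma$.

A *pattern* is a nonempty set $S\subseteq\mathcal I$. Let $E$ have columns $e_\iota$, $\iota\in S$. We observe only $x_t=E'y_t$, whose autocovariances $G_h=\mathbb E(x_{t+h}x_t')$ have generating function
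$$
f(z)=E'A(z)^{-1}\Sigma A(1/z)^{-\prime}E.\tag{2.2}
$$

The pattern is *covering* if every index of every mode occurs in some cell of $S$. Let $Z_S$ be the $|S|\times\sum_kn_k$ dummy matrix of an $N$-way fixed-effects regression on the cells in $S$. Over any field its rank is at most
$$
d=\sum_{k=1}^Nn_k-N+1 .
$$
For $N=2$, regard $S$ as the edge set of a bipartite graph on all $n_1+n_2$ indices. The rank equals $d$ exactly when this graph is connected.

### 2.1 Examples

**Example 1 (A ragged panel).** Of five countries, the first reports four variables and the others report only output. These eight series form a connected graph.

**Example 2 (One series per country).** Each of five countries reports one variable, and each of four variables is reported somewhere. The pattern is covering, but the graph is disconnected.

**Example 3 (Omitted countries).** Five countries report all four variables, and the remaining countries report nothing. The pattern is not covering.

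### 2.2 Identification

**Definition 1.** The *identified set* $\Theta_S(\theta)$ consists of all $\tilde\theta\in\Theta$ with the same function (2.2) as $\theta$. A statement holds *generically* if it holds whenever the factors of $\theta$ lie outside the zero set of some nonzero polynomial.

Only the true parameter is required to be generic. The alternatives $\tilde\theta$ range over all of $\Theta$.

Some ambiguity is unavoidable. Let $\mathcal G_S$ be the group of matrices $P=K\Pi$ with $E'P=E'$, where $K$ is a real invertible Kronecker matrix and $\Pi$ permutes modes of equal size. Replacing $y_t$ by $Py_t$ leaves the data unchanged. Hence $\Theta_S(\theta)$ contains the orbit $\mathcal G_S\cdot\theta$, where
$$
P\cdot\theta=(PB_1P^{-1},\dots,PB_pP^{-1},P\Sigma P').
$$
Let $\mathcal D_S$ be the subgroup of diagonal Kronecker matrices in $\mathcal G_S$. Its elements change the units and signs of unobserved series.

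Two modes of equal size are *confounded* if their indices determine each other on $S$. For a covering pattern without confounded modes, $\mathcal G_S=\mathcal D_S$ (Lemma 1).

### 2.3 A comparison to the unrestricted VAR

Let $p=1$ and $B=B_1$, and define $\mathcal L_B(X)=\sum_{s\ge0}B^sXB'^s$. Then
$$
G_h=E'B^h\mathcal L_B(\Sigma)E,\qquad h\ge0.\tag{2.3}
$$
Suppose that $\Sigma$ is unrestricted and that $E'w=0$. The covariance $\Sigma+\epsilon(ww'-Bww'B')$ gives the same $G_h$ for every small $\epsilon$. It changes $E'\Sigma E$ whenever $E'Bw\neq0$. Thus one relevant missing series leaves the impact responses unidentified even when $B$ is known. The question is when the Kronecker structure excludes such perturbations, together with all distant alternatives.

## 3 Properties of the IRFs

### 3.1 Missing series

**Theorem 1.** *Let $p\ge1$.*

1. *Generically $\Theta_S(\theta)=\{\theta\}$ if and only if $Z_S$ has rank $d$ over $\mathbb F_2$.*
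2. *Generically $\Theta_S(\theta)$ is finite if and only if $Z_S$ has rank $d$ over $\mathbb R$.*

*For $N=2$, both conditions say that the graph of $S$ is connected.*

Under the first condition all $n^2$ structural IRFs are identified. This includes the response of one unobserved series to the shock of another. Exactly $d$ series are needed: take one cell and all cells that differ from it in a single mode. Example 1 is of this form.

When the rank condition fails, $\mathcal D_S$ is nontrivial. The next result shows that for one lag and a covering pattern, the symmetries of Section 2.2 are the only loss.

**Theorem 2.** *Let $p=1$ and let $S$ be covering. Generically $\Theta_S(\theta)=\mathcal G_S\cdot\theta$.*

Covering patterns with $\max_kn_k$ cells exist. Suppose that no modes are confounded, as in Example 2. An element $D\in\mathcal D_S$ changes $\Psi_h$ into $D\Psi_h\operatorname{sgn}(D)$. Therefore, up to the sign of each shock:

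- the responses of the observed series to all $n$ shocks are identified;
- the responses of each unobserved series are identified up to one factor, common to all shocks and horizons.

In particular, the forecast error variance decompositions of all $n$ series are identified.

The dynamics are essential here. If $B=0$ and $S$ is the diagonal of a square array, the data reveal only the entrywise product of $\Sigma^{(1)}$ and $\Sigma^{(2)}$.

### 3.2 Omitted countries

Let the last mode index countries, and suppose that only the first $m\ge1$ are observed, so that $S=\{\iota:\iota_N\le m\}$. Write
$$
B=H\otimes\bar B,\qquad \Sigma=\Omega\otimes\bar\Sigma,\qquad E=E_m\otimes I,
$$
where $H$ and $\Omega$ are the country factors. Define
$$
L=\prod_{k<N}\frac{n_k(n_k+1)}2,\qquad \delta=\max\{n_N-mL,\,0\}.
$$

**Theorem 3.** *Let $p=1$. For generic $\theta$ there is a linear space $\mathcal X$ of symmetric matrices, of dimension $\delta(\delta+1)/2$, such that*
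$$
\Theta_S(\theta)=\bigl\{P\cdot\bigl(B,(\Omega+X)\otimes\bar\Sigma\bigr):P\in\mathcal G_S,\ X\in\mathcal X,\ \Omega+X\text{ positive definite}\bigr\}.
$$
*Moreover:*

1. *The factors $\bar B$ and $\bar\Sigma$ are identified up to scale, however many countries are omitted.*
2. *If $n_N\le mL$, the responses $E'\Psi_hE$ of the observed countries to their shocks are identified at every horizon.*
3. *If $n_N>mL$, the response path of the observed countries to the first shock is not identified, even up to scale.*

The application to monetary spillovers in van der Sluis (2026) has one lag, four variables and five countries, with the US interest rate ordered first. Here $L=10$. Suppose that the five countries are part of a larger system of the form (2.1). Their responses to the US monetary shock are then generically identified if that system has at most 50 countries, and not if it has 51 or more. The fitted model must include the omitted countries, because the observed block is no longer a first-order autoregression.

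**Remark 1.** By Lemma 2, $f$ generically has $n$ poles outside the unit circle, which no smaller array can produce. Hence $n_N$ is the smallest number of countries compatible with the data.

**Remark 2.** The identified sets above concern the reduced form, so they can be combined with other exactly identifying schemes for $C$. Overidentifying restrictions confine $\theta$ to a null set and require a separate argument.

### 3.3 Estimation and large-sample properties

Let $g(\theta)$ stack the distinct entries of $G_0,\dots,G_{\bar h}$, where $\bar h\ge2np-1$. Let $\hat g$ be its sample counterpart from $T$ observations. For a stable Gaussian process, $\sqrt T(\hat g-g(\theta^0))\to_d\mathcal N(0,\Xi)$, with $\Xi$ given by Bartlett's formula (Hannan, 1970, Chapter IV). For a positive definite $W$ and a compact neighborhood $\mathcal C\subset\Theta$ of $\theta^0$, which may be arbitrarily large, define
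$$
\hat\theta\in\operatorname*{argmin}_{\theta\in\mathcal C}\ (\hat g-g(\theta))'W(\hat g-g(\theta)).
$$

**Proposition 1.** *Suppose that the conditions of Theorem 1(1), Theorem 2 or Theorem 3(2) hold and that $\theta^0$ is generic. Let $\psi$ be a $\mathcal G_S$-invariant scalar function that is smooth near $\theta^0$, such as an identified impulse response. Let $J$ and $\dot\psi$ be the derivatives of $g$ and $\psi$ at $\theta^0$ in local coordinates. Then*
$$
\sqrt T\bigl(\psi(\hat\theta)-\psi(\theta^0)\bigr)\to_d\mathcal N(0,a'\Xi a),\qquad a'=\dot\psi\,(J'WJ)^+J'W,
$$
*where $+$ denotes the Moore–Penrose inverse.*

## 4 Conclusion

The Kronecker structure was introduced to reduce the number of parameters, but it also identifies dynamics that are hidden by missing series. We have characterized the patterns that identify the whole model for any lag order. For one lag, we have found the identified set of every covering pattern and the exact number of countries that may be omitted.

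The results are generic and rely on exact separability. They do not establish finite-sample precision, which may be poor when very few series are observed. We leave open the extension of Theorems 2 and 3 to several lags, and patterns that omit indices in several modes.

## References

Anderson, B. D. O., M. Deistler, E. Felsenstein, B. Funovits, L. Koelbl, and M. Zamani (2016). Multivariate AR systems and mixed frequency data: G-identifiability and estimation. *Econometric Theory* 32, 793–826.

Chen, R., H. Xiao, and D. Yang (2021). Autoregressive models for matrix-valued time series. *Journal of Econometrics* 222, 539–560.

Cifuentes, D. and Z. Li (2025). Solving exact and noisy rank-one tensor completion with semidefinite programming. arXiv:2511.06062.

Connelly, R. (2005). Generic global rigidity. *Discrete & Computational Geometry* 33, 549–563.

Geiger, P., K. Zhang, M. Gong, D. Janzing, and B. Schölkopf (2015). Causal inference by identification of vector autoregressive processes with hidden components. *ICML*. arXiv:1411.3972.

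Hammack, R., W. Imrich, and S. Klavžar (2011). *Handbook of Product Graphs*, 2nd ed. CRC Press.

Hannan, E. J. (1970). *Multiple Time Series*. Wiley.

Hecq, A., I. Ricardo, and I. Wilms (2026). Impulse response inference for matrix autoregressions. arXiv:2610.05405.

Kahle, T., K. Kubjas, M. Kummer, and Z. Rosen (2017). The geometry of rank-one tensor completion. *SIAM Journal on Applied Algebra and Geometry* 1, 200–221.

Lindquist, A. and G. Picci (2015). *Linear Stochastic Systems*. Springer.

Moreira Lara, I., J. Prüser, and C. Hanck (2026). A structural matrix autoregression framework for international spillovers. arXiv:2608.00262.

Plagborg-Møller, M. and C. K. Wolf (2022). Instrumental variable identification of dynamic variance decompositions. *Journal of Political Economy* 130, 2164–2202.

Salehkaleybar, S., J. Etesami, N. Kiyavash, and K. Zhang (2017). Learning vector autoregressive models with latent processes. arXiv:1702.08575.

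Singh, M., A. Shapiro, and R. Zhang (2020). Rank one tensor completion problem. arXiv:2009.10533.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

van der Sluis, B. (2026). Identification, estimation, and robust inference of structural autoregressions for multidimensional data. arXiv:2611.13169.

## Appendix: Proofs

All exceptional sets below are semialgebraic. A semialgebraic set that is null, or has empty interior, lies in the zero set of a nonzero polynomial. A semialgebraic family of nonempty sets over an open set has a selection that is continuously differentiable on some nonempty open subset (van den Dries, 1998, Chapters 6–7).

For a nonzero product vector $v$, let $\mathcal T(v)$ be the tangent space at $v$ to the set of product vectors. It is spanned by the vectors obtained by replacing one factor of $v$. In particular, $\mathcal T(e_\alpha)$ consists of the vectors supported on cells that differ from $\alpha$ in at most one mode. For an invertible Kronecker matrix $K$, we have $K\mathcal T(v)=\mathcal T(Kv)$.

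### A.1 Auxiliary results

Parts (i)–(iii) of the first lemma are the known facts about rank-one completion.

**Lemma 1.**

*(i) $\mathcal D_S$ is finite if and only if $\operatorname{rank}_{\mathbb R}Z_S=d$, and trivial if and only if $\operatorname{rank}_{\mathbb F_2}Z_S=d$. In either case $S$ is covering and has no confounded modes.*

*(ii) Let $S$ be covering. If two real product vectors agree and are nonzero on $S$, they differ by an element of $\mathcal D_S$.*

*(iii) Let $\operatorname{rank}_{\mathbb R}Z_S=d$, let $v$ be a complex product vector without zero entries, and let $\dot v\in\mathcal T(v)$. If $E'\dot v$ is a multiple of $E'v$, then $\dot v$ is a multiple of $v$.*

*(iv) If no modes are confounded, every element of $\mathcal G_S$ is a Kronecker matrix. If $S$ is also covering, $\mathcal G_S=\mathcal D_S$.*

*Proof.* Over any field, the additive functions $\iota\mapsto\sum_ka_k(\iota_k)$ form a space of dimension $d$. The rank of $Z_S$ is $d$ exactly when none of them, except zero, vanishes on $S$. An element of $\mathcal D_S$ corresponds to two additive functions vanishing on $S$: its log modulus over $\mathbb R$ and its sign over $\mathbb F_2$. The real rank is at least the binary rank, so the equivalences in (i) follow. The indicator of an uncovered index is a nonzero additive function vanishing on $S$. So is the difference of the indicators of matching indices in confounded modes. This proves (i).

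In (ii), covering implies that neither vector has a zero entry, and their entrywise ratio defines an element of $\mathcal D_S$. In (iii), the entrywise ratio $\dot v/v$ is additive and constant on $S$, hence constant.

For (iv), $K\Pi\in\mathcal G_S$ gives $K'e_\iota=\Pi e_\iota$ on $S$. Thus $K^{(k)\prime}e_{\iota_k}$ is a multiple of $e_{\iota_r}$, where $\Pi$ moves mode $r$ to position $k$. Since $K^{(k)}$ is invertible, $\iota_k$ and $\iota_r$ determine each other on $S$, so $r=k$. If $S$ is covering, the same relation makes each $K^{(k)}$ diagonal. ∎

We use one test point twice. Let $V$ be a real invertible Kronecker matrix without zero entries, and set
$$
B_l=V\Lambda_lV^{-1},\qquad\Sigma=VV'.\tag{A.1}
$$
Here the $\Lambda_l$ are nonzero diagonal Kronecker matrices, $\Lambda_p$ has distinct entries in $(0,1)$, and the other $\Lambda_l$ are small. Then $V^{-1}A(z)V=\operatorname{diag}(a_\alpha(z))$. The polynomials $a_\alpha$ together have $np$ distinct roots, all outside the unit circle.

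**Lemma 2.** *For any pattern and generic $\theta$, $\det A$ has $np$ simple roots $z_j$, each is a pole of $f$, and the null vectors $v_j$ of $A(z_j)$ have no zero entries. Every $\tilde\theta\in\Theta_S(\theta)$ satisfies*
$$
\det\tilde A=\det A,\qquad E'\tilde v_j=E'v_j\quad\text{for suitably scaled null vectors }\tilde v_j\text{ of }\tilde A(z_j),\tag{A.2}
$$
*and*
$$
E'\tilde\Sigma\tilde B_p^{-\prime}E=E'\Sigma B_p^{-\prime}E.\tag{A.3}
$$

*Proof.* Consider the property that $\det A$ has $np$ simple roots and every diagonal entry of $A(z)^{-1}\Sigma A(1/z)^{-\prime}$ has a pole at each of them. It amounts to the nonvanishing of a leading coefficient, a discriminant and finitely many resultants. At (A.1), diagonal entry $\iota$ equals $\sum_\alpha V_{\iota\alpha}^2/(a_\alpha(z)a_\alpha(1/z))$, so the property holds there and hence generically. The residue of the matrix at $z_j$ is $v_jw_j'$ for some $w_j$, and it follows that neither vector has a zero entry.

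The function $\tilde A(1/z)^{-1}$ is analytic for $|z|>1$, so each $z_j$ is a root of $\det\tilde A$. This polynomial has degree at most $np$ and equals one at zero. It therefore equals $\det A$, and $\tilde B_p$ is invertible. Comparing the column spaces of the residues of $f$ gives (A.2).

Finally, $A(1/z)^{-\prime}=-z^p(B_p^{-\prime}+O(z))$ as $z\to0$. Both sides of (A.3) thus equal $-\lim_{z\to0}z^{-p}f(z)$. ∎

### A.2 Proof of Theorem 1

Condition (A.2) does not involve $\Sigma$. We first show that it leaves finitely many lag polynomials, and then vary $\Sigma$ to exclude the false ones.

**Lemma 3.** *If $\operatorname{rank}_{\mathbb R}Z_S=d$, then for generic $A$ only finitely many $\tilde A$ with Kronecker coefficients satisfy (A.2).*

*Proof.* Fix $\iota\in S$. Consider the complex Kronecker tuples $(B_1,\dots,B_p)$ for which $\det A$ has $np$ simple roots and all $v_{j,\iota}\neq0$. They form a Zariski open subset of an irreducible variety. The map to the unordered list of pairs $(z_j,E'v_j/v_{j,\iota})$ is a morphism. By the fiber dimension theorem, its generic fiber is finite if some point is isolated in its fiber. It suffices to show that the derivative of the locally ordered list is injective at (A.1).

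Let $(\dot B_l)$ be in the kernel, and put $M(z)=\sum_lz^lV^{-1}\dot B_lV$. Each coefficient is tangent to the Kronecker matrices at a diagonal one. Hence $M_{\beta\alpha}=0$ when $\alpha$ and $\beta$ differ in more than one mode.

Let $z$ be a root of $a_\alpha$, with null vector $v=Ve_\alpha$. Since $\dot z=0$, differentiating $A(z)v=0$ gives
$$
a_\beta(z)\,(V^{-1}\dot v)_\beta=M_{\beta\alpha}(z)\qquad\text{for all }\beta.
$$
As $a_\beta(z)\ne0$ for $\beta\ne\alpha$, we obtain $\dot v\in\mathcal T(v)$. By Lemma 1(iii), $\dot v$ is a multiple of $v$, and so $M(z)e_\alpha=0$. The polynomial $M(\cdot)e_\alpha$ has degree at most $p$ and vanishes at zero and at the $p$ roots of $a_\alpha$. Hence $M=0$. ∎

*Proof of Theorem 1.* Generically $\Sigma$, the $B_l$ and $\Sigma B_p^{-\prime}$ have no zero entries. For $\iota\in S$ and $D\in\mathcal D_S$, we have $D\Sigma De_\iota=D\Sigma e_\iota$, so distinct $D$ give distinct equivalent parameters. Lemma 1(i) yields both necessity statements.

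**Step 1: finiteness.** Let the real rank be $d$. By (A.3), the Kronecker matrix $\tilde\Sigma\tilde B_p^{-\prime}$ is known on $S\times S$. Apply Lemma 1(ii) to its columns in $S$, and then to all its rows. This leaves finitely many possibilities for the matrix. Together with Lemma 3, this proves part 2.

If the binary rank is $d$, the same argument leaves one possibility:
$$
\tilde\Sigma=\Sigma Q,\qquad Q=B_p^{-\prime}\tilde B_p'.
$$
In particular, $\tilde A=A$ implies $\tilde\theta=\theta$.

**Step 2: varying the covariance.** Fix a generic $A$ and a real $\tilde A\neq A$ from the finite list of Lemma 3. Observational equivalence requires
$$
\Sigma Q=Q'\Sigma,\qquad E'A(z)^{-1}\Sigma A(1/z)^{-\prime}E=E'\tilde A(z)^{-1}\Sigma Q\tilde A(1/z)^{-\prime}E.\tag{A.4}
$$
These are polynomial equations in the symmetric factors of $\Sigma$. By Fubini's theorem, it suffices to show that they do not hold identically.

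Suppose that they do. They then hold at $\Sigma=uu'$ for every real product vector $u$. The first equation makes each nonzero $u$ an eigenvector of $Q'$. Taking the unit vectors and $\mathbf 1$ gives $Q=cI$, with $c\ne0$. The second equation becomes
$$
\xi(z)\xi(1/z)'=c\,\tilde\xi(z)\tilde\xi(1/z)',\qquad \xi=E'A^{-1}u,\quad\tilde\xi=E'\tilde A^{-1}u.
$$
When $E'u\ne0$, it follows that $\xi$ and $\tilde\xi$ are parallel as rational vectors.

**Step 3: contradiction.** Let $l$ be the first lag with $R=B_l-\tilde B_l\ne0$. Then $\xi(0)=E'u$ and $\xi-\tilde\xi=z^lE'Ru+O(z^{l+1})$. Parallelism gives
$$
u_\kappa\,(Ru)_\iota=u_\iota\,(Ru)_\kappa,\qquad\iota,\kappa\in S,
$$
as an identity of polynomials in the factors of $u$.

Fix $\iota\in S$. For each mode $k$, covering provides $\kappa\in S$ with $\kappa_k\neq\iota_k$. Hence the variable $u^{(k)}_{\iota_k}$ divides $(Ru)_\iota$. By multilinearity, $(Ru)_\iota$ is a constant multiple of $u_\iota$. Rows $\iota$ of $B_l$ and $\tilde B_l$ therefore agree except possibly in entry $\iota$.

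Both rows are product vectors. Since $N\ge2$, a vanishing $2\times2$ minor determines that entry from three others, which are nonzero. The rows thus agree, and $E'B_l=E'\tilde B_l$. Applying Lemma 1(ii) to each column gives $R=0$, a contradiction. ∎

### A.3 Proof of Theorem 2

In this subsection and the next, $p=1$. Let $\mathcal M$ be the manifold of positive definite Kronecker matrices.

**Lemma 4.** *For any pattern and generic $\theta$, the set $\Theta_S(\theta)$ consists of the points $P\cdot(B,\tilde\Sigma)$ with $P\in\mathcal G_S$, $\tilde\Sigma\in\mathcal M$ and*
$$
\mathcal L_B(\tilde\Sigma-\Sigma)E=0.\tag{A.5}
$$

*Proof.* These points are equivalent to $\theta$ by (2.3). For the converse, write $B=V\operatorname{diag}(\nu_\alpha)V^{-1}$, where $V$ is a complex Kronecker matrix and $\nu_\alpha$ is a product of eigenvalues of the factors. Generically,
$$
\nu_\alpha\nu_\beta=\nu_\gamma\nu_\eta\iff\{\alpha_k,\beta_k\}=\{\gamma_k,\eta_k\}\text{ for all }k.\tag{A.6}
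$$
Let $\mathcal R$ be the set of quadruples satisfying the right-hand condition.

By Lemma 2, $\tilde B$ has the same $n$ distinct eigenvalues as $B$. Its factors are therefore diagonalizable, and $\tilde\nu_\alpha=\nu_{\pi(\alpha)}$ for a permutation $\pi$ of $\mathcal I$. The implication from right to left in (A.6) also holds for $\tilde\nu$. Thus $\pi$ maps the finite set $\mathcal R$ into itself, and hence onto itself.

A pair of cells differing in $r$ modes extends to exactly $2^r$ elements of $\mathcal R$, so $\pi$ preserves Hamming distance. Every such isometry is a composition of permutations within modes and a permutation of modes of equal size (Hammack et al., 2011, Chapter 6). Consequently $\tilde B=PBP^{-1}$, where $P=K\Pi$ and $K$ is a complex Kronecker matrix.

By (A.2), $E'PVe_\alpha=c_\alpha E'Ve_\alpha$ with $c_\alpha\neq0$. For a fixed $\iota\in S$, the formula $c_\alpha=(PV)_{\iota\alpha}/V_{\iota\alpha}$ shows that $c$ is a product vector. Replacing $P$ by $PV\operatorname{diag}(c)^{-1}V^{-1}$ gives $E'P=E'$.

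Let $O$ stack $E'B^h$ for $0\le h<n$, and define $\tilde O$ likewise. The matrix $O$ has full column rank, because the eigenvalues are distinct and $E'Ve_\alpha\ne0$. Since $\tilde OP=O$ with $O$ and $\tilde O$ real, $P$ is real. A real matrix with a complex Kronecker factorization also has a real one, so $P\in\mathcal G_S$. Finally, apply (2.3) to $P^{-1}\cdot\tilde\theta$ and use the rank of $O$ to obtain (A.5). ∎

It remains to show that (A.5) forces $\tilde\Sigma=\Sigma$. Put $S_{k,i}=\{\iota\in S:\iota_k=i\}$. Call $(k,i)$ *saturated* if $S$ contains every cell obtained from a cell of $S_{k,i}$ by changing its $k$th index. If all pairs are saturated, then $S=\mathcal I$.

**Lemma 5.** *Let $S\ne\mathcal I$ be covering, and let $(k,i)$ minimize $|S_{k,i}|$ among the unsaturated pairs. For generic $(B,\Sigma)$, the only tangent vector $\dot\Sigma$ to $\mathcal M$ at $\Sigma$ with*
$$
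\mathcal L_B(\dot\Sigma)e_\kappa=0\quad(\kappa\in S\setminus S_{k,i}),\qquad E'\mathcal L_B(\dot\Sigma)E=0\tag{A.7}
$$
*is zero.*

*Proof.* The coefficients of this linear system are rational in the factors of $(B,\Sigma)$, so one example suffices. Take $\Sigma^{(r)}=I+\mathbf 1\mathbf 1'$ for all $r$, and fix $\kappa^*\in S\setminus S_{k,i}$.

Replace $B$ by $\sqrt\epsilon B$, so that $\mathcal L(\dot\Sigma)=\dot\Sigma+\epsilon B\dot\Sigma B'+O(\epsilon^2)$. Since $\dot\Sigma e_{\kappa^*}\in\mathcal T(\Sigma e_{\kappa^*})$, we may append to (A.7) its equation for $\kappa^*$, taken modulo this space and divided by $\epsilon$. As $\epsilon\to0$, the enlarged system converges to
$$
\text{(a) }\dot\Sigma e_\kappa=0\ \ (\kappa\in S\setminus S_{k,i}),\qquad
\text{(b) }E'\dot\Sigma E=0,\qquad
\text{(c) }B\dot\Sigma B'e_{\kappa^*}\in\mathcal T(\Sigma e_{\kappa^*}).
$$
Injectivity is an open condition. It is therefore enough to find $B$ for which (a)–(c) force $\dot\Sigma=0$.

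*Equation (a).* Let $F_r$ be the entrywise ratio of $\dot\Sigma^{(r)}$ to $\Sigma^{(r)}$, so that
$$
\dot\Sigma_{\iota\kappa}/\Sigma_{\iota\kappa}=\sum_rF_r(\iota_r,\kappa_r).
$$
Let $U_r$ be the set of indices of mode $r$ that do not occur in $S\setminus S_{k,i}$. By (a), every column of $F_r$ outside $U_r$ is constant. By symmetry these columns share one constant, and the $N$ constants sum to zero. Subtracting them does not change $\dot\Sigma$. We may thus assume that $F_r$ is supported on $U_r\times U_r$.

*Equation (b).* For $w\in U_r$ we have $\emptyset\ne S_{r,w}\subseteq S_{k,i}$. Let $\mathcal J$ be the set of modes $r$ for which equality holds for some $w=w_r$. Then $U_r=\{w_r\}$ for $r\in\mathcal J$, and $k\in\mathcal J$ with $w_k=i$.

Let $r\notin\mathcal J$ and $w,w'\in U_r$. By minimality, $(r,w)$ is saturated. Choose $\iota\in S_{r,w}$ and $\kappa\in S_{r,w'}$, and let $\iota^*\in S$ be $\iota$ with its $r$th index replaced by $\kappa^*_r\notin U_r$. Subtracting the equations in (b) for $(\iota,\kappa)$ and $(\iota^*,\kappa)$, in ratio form, gives $F_r(w,w')=0$.

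Hence $\dot\Sigma^{(r)}=0$ for $r\notin\mathcal J$, and $\dot\Sigma^{(r)}=c_re_{w_r}e_{w_r}'$ for $r\in\mathcal J$. A diagonal entry of (b) at a cell of $S_{k,i}$ gives $\sum_{r\in\mathcal J}c_r=0$.

*Equation (c).* Choose a cell $\beta$ with $\beta_k=\kappa^*_k$ and $\beta_r\ne\kappa^*_r$ for $r\neq k$. Let $B^{(r)}$ map $2e_{\beta_r}$ to $\Sigma^{(r)}e_{\kappa_r^*}$, and map $\mathbf 1^\perp$ onto $e_{\kappa^*_r}^\perp$. Then $B$ is invertible, $B'e_{\kappa^*}=\mathbf 1$ and $B^{-1}\Sigma e_{\kappa^*}=2^Ne_\beta$. So (c) says that $\dot\Sigma\mathbf 1\in\mathcal T(e_\beta)$, that is,
$$
\sum_{r\in\mathcal J}\frac{c_r}{n_r+1}\,1\{\iota_r=w_r\}=0
$$
for every cell $\iota$ that differs from $\beta$ in at least two modes.

Take $\kappa^*$ and change its $k$th index to $i$. This cell differs from $\beta$ in all modes, and it gives $c_k=0$. If $N=2$, the relation $\sum_rc_r=0$ finishes the proof. If $N\ge3$, also change the $r$th index to $w_r$, for $r\in\mathcal J\setminus\{k\}$. The resulting cell differs from $\beta$ in at least $N-1\ge2$ modes, and it gives $c_r=0$. ∎

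*Proof of Theorem 2.* Call a pattern *deficient* if (A.5) has a solution $\tilde\Sigma\in\mathcal M\setminus\{\Sigma\}$ for all $(B,\Sigma)$ in some nonempty open set. By Lemma 4, we must show that no covering pattern is deficient.

Otherwise, let $S$ be a deficient covering pattern of maximal size. Since $\mathcal L_B$ is invertible, $S\ne\mathcal I$. Choose $(k,i)$ as in Lemma 5. Let $\mathcal O^*$ be a dense open set, in the manifold of parameters with $B\neq0$, on which the conclusion of that lemma holds.

On some nonempty open $\mathcal O\subseteq\mathcal O^*$, choose a continuously differentiable second solution $\tau(B,\Sigma)=(B,\tilde\Sigma)$. By Lemma 5, the map $\Phi(B,\Sigma)=(B,\mathcal L_B(\Sigma)E)$ is an immersion on $\mathcal O$. Since $\Phi\circ\tau=\Phi$, the map $\tau$ is a local diffeomorphism. After shrinking $\mathcal O$, we may assume that $\tau(\mathcal O)\subseteq\mathcal O^*$.

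Fix $\theta\in\mathcal O$ and an index $j$ of mode $k$. Let $K$ have $k$th factor $e_ie_j'$ and identity factors elsewhere, so that $P_s=I+sK$ is a Kronecker matrix. For small $s$, write
$$
\tau(P_s\cdot\theta)=P_s\cdot(B,X_s),\qquad\Delta_s=\mathcal L_B(X_s-\Sigma).
$$
Equation (A.5) at $P_s\cdot\theta$ reads $\Delta_sP_s'E=0$. Differentiating at zero gives
$$
\mathcal L_B(\dot X_0)E=-\Delta_0K'E.
$$
Now $K'e_\kappa=0$ when $\kappa_k\neq i$, and $E'\Delta_0=0$ because $\Delta_0$ is symmetric. Hence $\dot X_0$ satisfies (A.7) at $\tau(\theta)\in\mathcal O^*$, and so $\dot X_0=0$.

It follows that $\Delta_0K'E=0$ for every $j$. Thus $\Delta_0e_\iota=0$ for every cell $\iota$ obtained from $S_{k,i}$ by changing the $k$th index. This holds throughout $\mathcal O$, so adding these cells to $S$ gives a deficient pattern. It is strictly larger, because $(k,i)$ is unsaturated. This contradicts maximality. ∎

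### A.4 Proof of Theorem 3

No modes are confounded. By Lemma 1(iv) and $E'P=E'$, every $P\in\mathcal G_S$ has the form $P^{(N)}\otimes I$. By Lemma 4, it suffices to consider alternatives with $\tilde B=B$. The right-hand side of (A.3) is
$$
(E_m'\Omega H^{-\prime}E_m)\otimes\bar\Sigma\bar B^{-\prime},
$$
which is generically nonzero. Therefore $\tilde\Sigma=(\Omega+X)\otimes\bar\Sigma$ for a symmetric $X$. This proves part 1.

Let $\mathcal H(X)=HXH'$. Equation (A.5) becomes
$$
\sum_{s\ge0}\mathcal H^s(X)E_m\otimes\bar B^s\bar\Sigma\bar B'^s=0.\tag{A.8}
$$
By (A.6), the products of two eigenvalues of $\bar B$ take exactly $L$ distinct nonzero values $\mu_1,\dots,\mu_L$. Let $\bar V$ diagonalize $\bar B$. Generically $\bar V^{-1}\bar\Sigma\bar V^{-\prime}$ has no zero entries. Grouping its entries by the value of the eigenvalue product gives
$$
\bar B^s\bar\Sigma\bar B'^s=\sum_{j=1}^L\mu_j^sR_j .
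$$
The $R_j$ are linearly independent, since the matrices $\bar V^{-1}R_j\bar V^{-\prime}$ are nonzero and have disjoint supports. Stability implies that $\mu_j\mathcal H$ has spectral radius below one. Thus (A.8) is equivalent to
$$
\bigl[(I-\mu_j\mathcal H)^{-1}X\bigr]E_m=0,\qquad j=1,\dots,L.
$$

Let $\phi(t)=\prod_j(1-\mu_jt)$. This polynomial is real and $\phi(\mathcal H)$ is invertible, so $X=\phi(\mathcal H)Y$ for a unique real symmetric $Y$. The polynomials $\phi(t)/(1-\mu_jt)$ span all polynomials of degree below $L$. The conditions therefore say that $\mathcal H^s(Y)E_m=0$ for $s<L$. As $H$ is invertible, they reduce to
$$
Y\,[\,E_m,\ H'E_m,\ \dots,\ H'^{L-1}E_m\,]=0.\tag{A.9}
$$
The bracketed matrix generically has rank $\min\{n_N,mL\}$, as is seen by letting $H'$ shift coordinates by $m$. The symmetric solutions of (A.9) thus form a space of dimension $\delta(\delta+1)/2$. Its image under $\phi(\mathcal H)$ is the required space $\mathcal X$.

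If $\delta=0$, the identified set is an orbit, on which $E'B^h\Sigma E$ is constant. The observed cells come first in the recursive ordering. Hence $C_S=E'CE$ is the Cholesky factor of $E'\Sigma E$, and
$$
E'\Psi_hE=E'B^h\Sigma E\,C_S^{-\prime}.
$$
This proves part 2.

If $\delta>0$, the same shift shows that generically $H'^Le_1$ lies outside the column space of the bracketed matrix. Choose $w$, depending only on $H$, orthogonal to that space and with $e_1'H^Lw\ne0$. For $Y=ww'$ we get
$$
Xe_1=(-1)^L\Bigl(\prod_j\mu_j\Bigr)(e_1'H^Lw)\,H^Lw\ne0 .
$$
For almost every $\Omega$, this vector is not parallel to $\Omega e_1$. For small $\epsilon\neq0$, the equivalent covariance $(\Omega+\epsilon X)\otimes\bar\Sigma$ therefore has a first column that is not parallel to that of $\Sigma$. The observed responses to the first shock are proportional to $(E'B^h\Sigma e_1)_{h\ge0}$, and the matrix $O$ in the proof of Lemma 4 has full column rank. The two response paths are thus not proportional, which proves part 3. ∎

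### A.5 Proof of Proposition 1

By the companion form and the Cayley–Hamilton theorem, $(G_h)_{h\ge0}$ satisfies a monic linear recursion of order $np$. The difference of two such sequences satisfies one of order $2np$. Hence $g(\tilde\theta)=g(\theta)$ if and only if $\tilde\theta\in\Theta_S(\theta)$. Under the stated conditions this set is generically $\mathcal G_S\cdot\theta$.

A generic $\theta^0$ has a smooth open neighborhood $U\subset\mathcal C$ of generic points on which $g$ has constant rank. After shrinking $U$, the constant rank theorem makes $g(U)$ a submanifold. Since $\psi$ is constant on the fibers of $g$ in $U$, it also gives $\psi=\chi\circ g$ on $U$ for a smooth $\chi$.

The open set $\mathcal G_S\cdot U$ contains $\Theta_S(\theta^0)$. By compactness of $\mathcal C$ and consistency of $\hat g$, it contains $\hat\theta$ with probability tending to one. On this event, $g(\hat\theta)$ is a point of $g(U)$ nearest to $\hat g$ in the $W$-norm, and $\psi(\hat\theta)=\chi(g(\hat\theta))$. The nearest-point map is smooth near $g(\theta^0)$, with derivative $J(J'WJ)^+J'W$ there. Since $\dot\psi=\dot\chi J$, the delta method gives the result. ∎
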